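\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Om}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Ch}{Ch}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{On Consistent Resampling in High-Dimensional Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of standard errors for models that have about as many parameters as training samples. In this regime the bootstrap and the jackknife are wrong by a constant factor, and the known repairs rely on Gaussian-like features or on a correctly specified model. We give a resampling method that needs neither and treats the learner as a black box. It reserves a vanishing fraction of the $n$ samples, records how the output moves as reserved samples are swapped into the training set, and extrapolates to a complete replacement of that set. We first show that its relative bias can be made to vanish for every learner once the reserve is much larger than $\sqrt n$, and that no estimator achieves this with a reserve of smaller order. We then show that it is consistent whenever fits on overlapping samples have small joint fourth cumulants. Finally, we verify this condition for smooth convex empirical risk minimization in proportional dimension, allowing non-Gaussian features with dependent coordinates and an arbitrary relation between features and labels. The resulting confidence intervals are asymptotically exact.
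\end{abstract}

\section{Introduction}

We study the problem of attaching a standard error to the output of a learning algorithm. The learner receives i.i.d.\ samples $z_1,\ldots,z_n$ from an unknown distribution $P$ and reports a real number $T([n])$, where $[n]\triangleq\{1,\ldots,n\}$. This number may be a fitted coefficient or the prediction at a test input. Let
\begin{equation}
\mu_n\triangleq \E\,T([n]),\qquad V_n\triangleq \Var T([n]).
\end{equation}
The task is to estimate $V_n$, and to give a confidence interval for $\mu_n$, from the same $n$ samples.

The standard tools are the bootstrap~\cite{efron} and the jackknife. They only require the ability to retrain, and they work when the output is close to a sum of independent terms. This fails when the dimension $d$ is proportional to $n$, because interactions between samples then carry a constant share of the variance. El Karoui and Purdom~\cite{ekp} found that the pairs bootstrap, the residual bootstrap and the jackknife all break down in this regime. For least squares with Gaussian features, for example, the jackknife inflates the variance by the factor $1/(1-d/n)$. Clart\'e et al.~\cite{clarte} established similar failures for regularized linear and logistic regression. Training on small subsamples~\cite{politis} is no remedy, since it changes the ratio of dimension to sample size. To our knowledge, it has remained open whether any resampling method is consistent in this regime without a model for the features or the labels. We show that there is one.

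\medskip\noindent{\bf Contribution:}
The first contribution is a black-box method, extrapolated swap resampling (ESR), with finite-sample guarantees for arbitrary learners. ESR trains on $m<n$ samples and keeps the others in reserve. Its relative bias for $V_m$ can be made to vanish, uniformly over all learners and distributions, once $(n-m)/\sqrt n\to\infty$. We prove that the order $\sqrt n$ is necessary for any estimator. The fluctuations of ESR are controlled by the largest joint fourth cumulant of fits on overlapping samples. If the inflation factor of the jackknife is bounded, the same quantity also controls the distance of the output from normality.

The second contribution is to bound this cumulant for smooth functionals of empirical risk minimizers in proportional dimension. We impose moment and curvature conditions, but we assume neither independent coordinates, nor concentration of the norm of the features, nor a model for the labels. We obtain consistent standard errors for ridge-penalized logistic and robust regression. For unpenalized regression with symmetric heteroskedastic noise, we obtain asymptotically exact intervals for the true coefficients at every ratio $d/n<1$.

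The proved rates are slow. The error for $V_n$ is an inverse power of $\log n$. If a fixed fraction of the data is reserved, the error for $V_m$ is a small inverse power of $n$. We do not treat non-smooth losses, and we make no claim about performance at small sample sizes.

\medskip\noindent{\bf Related work:}
The closest work is~\cite{ekp}, which also proposes corrected resampling schemes. Those corrections are derived from the theory for Gaussian-like designs with i.i.d.\ errors, and the appropriate correction depends on the design distribution. The resized bootstrap of~\cite{zhao} simulates from a parametric model. For Gaussian features, sampling distributions~\cite{sur,bsz} and correlations between subsample fits~\cite{bk} can be computed analytically. Normality for fixed designs in a correctly specified linear model is proved in~\cite{lbe}. For least squares with a linear conditional mean, variance estimators that tolerate heteroskedasticity and many covariates are given in~\cite{cjn,kss}. Corrections specific to cross-validation and cross-fitting appear in~\cite{cvvar,fava}.

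Efron and Stein~\cite{es} traced the bias of the jackknife to the higher-order terms of the Hoeffding decomposition and showed how to remove the leading one. Houdr\'e~\cite{houdre} iterated this correction. The consistency theory of the jackknife that deletes many samples~\cite{shaowu} requires the linear term to dominate. Unbiased variance estimators built from overlapping subsamples are known when each fit uses at most half of the data~\cite{wl,xzs}. Our fits use almost all of the data, and no term of the decomposition needs to dominate.

Several tools come from elsewhere. Chebyshev extrapolation was used for approximate inclusion--exclusion in~\cite{ln,kls} and for estimating the unseen in~\cite{wy}. Our lower bound uses Markov's inequality in the manner of~\cite{ns}. Fourth moment theorems for a single order of interaction are due to~\cite{dejong,np}, and deducing normality from the concentration of products of influences follows~\cite{chatterjee}. The effect of one sample on a minimizer is approximated by a Newton step with the leave-one-out Hessian in~\cite{beirami,rad}. We use the implicit form of this step from~\cite{elkaroui}, with the argument given there for bounding its error, and add a second-order term.

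\section{Problem Setup}

It is convenient to extend the data to an infinite i.i.d.\ sequence $z_1,z_2,\ldots$, of which only the first $n$ terms are observed.

\begin{definition}[learner/output]
A learner is a measurable real function of finitely many samples that does not depend on their order. Its output on $(z_i)_{i\in S}$ is denoted by $T(S)$. For $|S|=k$, the mean and variance of $T(S)$ are $\mu_k$ and $V_k$. Both $P$ and $T$ may depend on $n$.
\end{definition}

Fix $k$ with $V_k<\infty$. The Hoeffding decomposition~\cite{es} writes $T(S)-\mu_k$ as a sum of orthogonal terms $h_{|A|}(z_A)$ over the nonempty sets $A\subseteq S$.

\begin{definition}[variance components/mean order]
Let $\sigma_j^2\triangleq\binom kj\E h_j^2$, so that $V_k=\sum_{j=1}^k\sigma_j^2$. The mean order is $\nu_k\triangleq V_k^{-1}\sum_j j\sigma_j^2$, with $\nu_k=1$ if $V_k=0$.
\end{definition}

By orthogonality, two sets of size $k$ with $t$ common elements satisfy
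\begin{equation}
\Cov(T(S),T(S'))=\mathcal C(t)\triangleq\sum_{j=1}^k\sigma_j^2\binom tj\Big/\binom kj .
\label{eq:cov}
\end{equation}
The function $\mathcal C$, interpolated linearly, is nondecreasing and convex on $[0,k]$. It has $\mathcal C(0)=0$, $\mathcal C(k)=V_k$ and $\mathcal C(k)-\mathcal C(k-1)=\nu_kV_k/k$. The jackknife estimates $k$ times this last difference, so $\nu_k$ is its inflation factor.

Equation~\eqref{eq:cov} shows where the difficulty lies. Exchanging $t$ samples gives a half mean squared change of $V_k-\mathcal C(k-t)$. This weights $\sigma_1^2$ by $t/k$ and $\sigma_2^2$ by $(t/k)(2-\frac{t-1}{k-1})$. Only $t\le n-k$ is observable. Thus, when $k/n\to1$, every nonnegative combination that counts $\sigma_1^2$ correctly counts $\sigma_2^2$ almost twice. Signed weights are needed, and we must control the noise that they amplify. The following quantity does so.

\begin{definition}[overlap cumulant]
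For centered $W_1,\ldots,W_4$, let $\cum(W_1,\ldots,W_4)$ be $\E[W_1W_2W_3W_4]$ minus the sum, over the three pairings, of the products of covariances. Other variables are centered first. We define
\[
\zeta_k\triangleq\max_{|S_1|=\cdots=|S_4|=k}\big|\cum\big(T(S_1),T(S_2),T(S_3),T(S_4)\big)\big|,
\]
where the sets $S_i\subset\mathbb N$ may overlap or coincide.
\end{definition}

The cumulant is multilinear and vanishes for jointly Gaussian variables. Below, $C$ and $c$ denote positive constants that do not depend on $n$, and $\Phi$ is the standard normal distribution function.

\section{Extrapolated Swap Resampling (ESR)}

The method has $L$ levels of $s$ swaps each and is repeated $B$ times. We take $n\ge4$ and $Ls\le n/3$, and we set $m\triangleq n-Ls$. Let $\Ch_k$ be the Chebyshev polynomial of degree $k$.

\begin{definition}[extrapolation weights]
Let $\rho_j\triangleq(1-j/m)^s$. For an integer $0\le r\le L$, the weights $f_0,\ldots,f_L$ are the coefficients of
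\begin{equation}
f(u)=\sum_{l=0}^Lf_lu^l\triangleq
\frac{\Ch_{L-r}(2u/\rho_{r+1}-1)}{\Ch_{L-r}(2/\rho_{r+1}-1)}\ \prod_{j=1}^r\frac{u-\rho_j}{1-\rho_j}.
\label{eq:weights}
\end{equation}
\end{definition}

The weights do not depend on the learner, the data or the dimension. The choice $r=0$ suffices for consistency. Algorithm~\ref{alg} states the method, which trains the learner $(L+1)B$ times.

\begin{algorithm}[h]
\caption{Extrapolated swap resampling}
\label{alg}
\begin{algorithmic}
\STATE {\bf for} $b=1,\ldots,B$, independently of each other and of the data, {\bf do}
\STATE \quad draw a uniform permutation $\pi$ of $[n]$, and put $\pi(1),\ldots,\pi(m)$ in $m$ slots
\STATE \quad for $i=1,\ldots,Ls$, overwrite an independent uniform slot with $\pi(m+i)$
\STATE \quad for $l=0,\ldots,L$, let $S_l^b$ be the content of the slots after $ls$ overwrites
\STATE {\bf end for}
\STATE set $\widehat D_l=\frac1{2B}\sum_{b=1}^B\big(T(S_0^b)-T(S_l^b)\big)^2$
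\STATE return $\widehat V=\sum_{l=1}^Lf_l\widehat D_l$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:esr}
Let $A\triangleq(m/s)^r/r!$. For every distribution and every learner with $V_m<\infty$,
\begin{equation}
|\E\widehat V-V_m|\le 2A\exp\Big(-2(L-r)\sqrt{(r+1)s/m}\Big)\,V_m.
\label{eq:bias}
\end{equation}
If $T([m])$ has a finite fourth moment, then also
\begin{equation}
\sqrt{\Var\widehat V}\le 6^LA\,\Big(4\zeta_m+\frac{8V_m^2}{n-1}+\frac{12V_m^2}{B}\Big)^{1/2}.
\label{eq:sd}
\end{equation}
\end{theorem}

Proofs that do not follow their statements are collected in the appendix. With $r=0$ and $s=1$, the relative bias is at most $2e^{-2(n-m)/\sqrt m}$. The scale $\sqrt m$ cannot be improved, even by an estimator designed for one particular learner.

\begin{theorem}
\label{thm:lower}
Let $1\le m\le n$, let $T(S)=\prod_{i\in S}z_i$, and let $P$ be Bernoulli$(p)$. If a possibly randomized estimator $\widetilde V$ based on $n$ samples satisfies $|\E\widetilde V-V_m|\le V_m/4$ for all $p\in[0,1]$, then $n-m\ge\sqrt m/2$.
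\end{theorem}

A confidence interval also needs a normal approximation, which the overlap cumulant supplies.

\begin{theorem}
\label{thm:clt}
There is an absolute constant $C$ such that, whenever $T([k])$ has a finite fourth moment and $V_k>0$,
\[
\sup_t\Big|\mathbb P\Big(\frac{T([k])-\mu_k}{\sqrt{V_k}}\le t\Big)-\Phi(t)\Big|
\le C\min_{N\in[k]}\Big(\frac{\nu_k}{N}+\frac{N^2\zeta_k}{V_k^2}\Big)^{1/5}.
\]
\end{theorem}

\begin{assumption}
\label{as:general}
For every sequence $k\le n$ with $k/n\to1$,
\begin{enumerate}[(a)]
\item $V_k>0$ for large $n$, and $V_k/V_n\to1$;
\item $\zeta_k\le n^{-c}V_k^2$ for some $c>0$ and all large $n$;
\item $\nu_k$ is bounded.
\end{enumerate}
\end{assumption}

\begin{corollary}
\label{cor:general}
Let $r=0$, $L=\lceil\sqrt{\log n}\,\rceil$, $s=\lfloor n/(3L^{3/2})\rfloor$ and $B=\lceil\sqrt n\,\rceil$. Under Assumption~\ref{as:general}, $\widehat V/V_n\to1$ in mean square. Further, for every $\alpha\in(0,1)$, the interval
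\begin{equation}
T([n])\pm\Phi^{-1}(1-\alpha/2)\sqrt{\max(\widehat V,0)}
\label{eq:interval}
\end{equation}
contains $\mu_n$ with probability tending to $1-\alpha$.
\end{corollary}

\begin{proof}
Here $A=1$, $m/n\to1$, $L^2s/m\to\infty$ and $6^L=n^{o(1)}$. Theorem~\ref{thm:esr} and (b) give $\widehat V/V_m\to1$ in mean square, and (a) lets us replace $V_m$ by $V_n$. Theorem~\ref{thm:clt} with $N=\lceil\log n\rceil$ gives asymptotic normality. Slutsky's lemma gives the coverage.
\end{proof}

The jackknife is asymptotically unbiased only if the mean order tends to one, while ESR allows any bounded value. The polynomial rate in (b) serves to make the tuning explicit. If $\zeta_k/V_k^2$ merely tends to zero, uniformly over $2n/3\le k\le n$, the same proof applies with $L$ growing slowly enough.

\section{Empirical Risk Minimization in High Dimension}

We now verify these conditions for the learners on which classical resampling fails. Let $z=(x,y)$ with $x\in\mathbb R^d$, and let $\Lambda\succeq0$ be a deterministic matrix. Define
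\begin{equation}
\widehat\theta_S\in\arg\min_{\theta\in\mathbb R^d}\Big\{\sum_{j\in S}\ell(y_j,x_j^\top\theta)+\frac n2\theta^\top\Lambda\theta\Big\},
\qquad T(S)\triangleq\sqrt n\,\varphi(\widehat\theta_S),
\label{eq:erm}
\end{equation}
where $\varphi:\mathbb R^d\to\mathbb R$ is the functional of interest. Derivatives of $\ell$ are taken in its second argument. The normalized Hessian at the solution is
\[
H_S\triangleq\frac1n\sum_{j\in S}\ell''(y_j,x_j^\top\widehat\theta_S)\,x_jx_j^\top+\Lambda .
\]
Norms are Euclidean or operator norms unless indicated otherwise.

\begin{definition}[order in moments]
We write $\xi=\Om(\alpha_n)$ if $\limsup_n\alpha_n^{-1}(\E|\xi|^q)^{1/q}<\infty$ for every $q\ge1$, uniformly over any indices on which $\xi$ depends. We write $\xi=\Ot(\alpha_n)$ if $\xi=\Om(n^\eta\alpha_n)$ for every $\eta>0$. For vectors and matrices the notation refers to the norm.
\end{definition}

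\begin{assumption}
\label{as:erm}
There are constants $C$ and $c_0\in(0,1/2]$ with the following properties.
\begin{enumerate}[(a)]
\item The loss $\ell(y,\cdot)$ is convex and of class $C^5$. Its derivatives of orders $2$ to $5$ are bounded by $C$, and $\ell'(y,0)=\Om(1)$.
\item Uniformly over unit vectors $v$, $v^\top x=\Om(1)$. The $n\times d$ feature matrix is $\Om(\sqrt n)$.
\item Uniformly over $(1-c_0)n\le|S|\le n$, a minimizer exists almost surely, $\widehat\theta_S=\Om(1)$, and $H_S^{-1}=\Om(1)$.
\item The functional $\varphi$ is of class $C^4$. Its derivatives of orders $2$ to $4$ have norm at most $C$, and $\|\nabla\varphi(0)\|\le C$.
\end{enumerate}
\end{assumption}

Part (c) makes the minimizer unique, and it is verified in Section~\ref{sec:examples}. Part (d) covers coordinates, normalized linear predictions, and quadratic forms such as $\|\theta\|^2$.

\begin{theorem}
\label{thm:erm}
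Under Assumption~\ref{as:erm}, for large $n$ and uniformly over $(1-c_0/2)n\le k\le n$,
\[
V_k\le\nu_kV_k\le C,\qquad \zeta_k\le n^{-1/2+o(1)},\qquad |V_n-V_k|\le C\Big(\frac{n-k}{n}\Big)^{1/4}.
\]
\end{theorem}

The proof never computes a limiting variance. It writes the influence of one sample explicitly, by a Newton step with a second-order correction, and shows that the covariance between the influence functions of two fits concentrates.

\begin{corollary}
\label{cor:erm}
Let Assumption~\ref{as:erm} hold, and let $B=\lceil\sqrt n\,\rceil$.
\begin{enumerate}[(i)]
\item With the tuning of Corollary~\ref{cor:general}, $\widehat V-V_n\to0$ in mean square. If $\liminf V_n>0$, the coverage of~\eqref{eq:interval} tends to $1-\alpha$.
\item With $r=0$, $L=\lceil\frac1{10}\log n\rceil$ and $s=\lfloor n/(3L^{9/5})\rfloor$, the root mean square of $\widehat V-V_n$ is $O((\log n)^{-1/5})$.
\item Fix $\epsilon\in(0,c_0/2]$. There are $\gamma,c>0$, depending only on $\epsilon$, such that with $L=\lceil\frac1{20}\log n\rceil$, $s=\lfloor\epsilon n/L\rfloor$ and $r=\lfloor\gamma L\rfloor$, the root mean square of $\widehat V-V_m$ is $O(n^{-c})$. If $\liminf V_m>0$, the interval~\eqref{eq:interval} recentered at $T([m])$ contains $\mu_m$ with probability $1-\alpha+O(n^{-c})$.
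\end{enumerate}
\end{corollary}

\section{Examples}
\label{sec:examples}

\noindent{\bf Ridge-penalized classification and regression:}
Let $d\le Cn$, and let $\Lambda\succeq\lambda I$ for a fixed $\lambda>0$. Suppose that the projections $v^\top x$ on unit vectors have bounded sub-Gaussian norm. This includes Gaussian mixtures with bounded means and covariances, and Gaussian vectors multiplied by a bounded random scale. Take the logistic loss with $y\in\{\pm1\}$, or, with $y=\Om(1)$, one of the losses
\begin{equation}
\ell(y,t)=\tfrac12(y-t)^2,\qquad \ell(y,t)=\sqrt{1+(y-t)^2}.
\label{eq:losses}
\end{equation}
Part (a) of Assumption~\ref{as:erm} is immediate, and (b) is the usual net bound for a matrix with independent sub-Gaussian rows. Strong convexity gives (c), since
\[
\|H_S^{-1}\|\le\frac1\lambda,\qquad
\|\widehat\theta_S\|\le\frac1{n\lambda}\Big\|\sum_{j\in S}\ell'(y_j,0)x_j\Big\|=\Om(1).
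\]
Corollary~\ref{cor:erm} therefore applies whatever the relation between $x$ and $y$, also when $d>n$. Summing over coordinates shows that Algorithm~\ref{alg}, run with the squared distances $\|\widehat\theta_{S_0^b}-\widehat\theta_{S_l^b}\|^2$, estimates $\E\|\widehat\theta_{[n]}-\E\widehat\theta_{[n]}\|^2$ with vanishing error. This is the variance that the classical methods are shown to misestimate in~\cite{clarte}.

\medskip\noindent{\bf Unpenalized regression:}
In the setting of~\cite{ekp} there is no penalty, and the target is a true coefficient. The next result allows the noise distribution to depend on the features.

\begin{corollary}
\label{cor:unpen}
Let $\Lambda=0$, let $d\le\kappa n$ for a fixed $\kappa\in(0,1)$, and use either loss in~\eqref{eq:losses}. Suppose that Assumption~\ref{as:erm}(b) holds and that $v^\top x$ has a density bounded by $C$ for every unit vector $v$.
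\begin{enumerate}[(i)]
\item If $y=\Om(1)$, then parts (a) and (c) of Assumption~\ref{as:erm} hold.
\item Let $y=x^\top\theta^*+e$ with $e=\Om(1)$. Suppose that, given $x$, the noise $e$ has a symmetric density with Fisher information at most $C$. For $\varphi(\theta)=v^\top\theta$ with $\|v\|=1$, and with the tuning of Corollary~\ref{cor:general}, the interval~\eqref{eq:interval} contains $\sqrt n\,v^\top\theta^*$ with probability tending to $1-\alpha$.
\end{enumerate}
\end{corollary}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:esr}]
We use~\eqref{eq:cov} with $k=m$ and drop the superscript $b$.

\emph{Bias.} The set $S_0\cap S_l$ consists of the contents of the slots that were never overwritten. A given collection of $j$ slots escapes $ls$ overwrites with probability $\rho_j^l$. Hence $\E\binom{|S_0\cap S_l|}{j}=\binom mj\rho_j^l$. The index sets are independent of the data, so~\eqref{eq:cov} gives $\E\widehat D_l=\sum_j\sigma_j^2(1-\rho_j^l)$. Since $f(1)=1$,
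\begin{equation}
\E\widehat V=V_m-\sum_{j=1}^m\sigma_j^2f(\rho_j).
\label{eq:mean}
\end{equation}
We have $f(\rho_j)=0$ for $j\le r$, and the remaining $\rho_j$ lie in $[0,\rho_{r+1}]$. From $\rho_j\le e^{-js/m}$ we get
\begin{equation}
\frac{\rho_j}{1-\rho_j}\le\frac m{js}.
\label{eq:rho}
\end{equation}
On $[0,\rho_{r+1}]$, the product in~\eqref{eq:weights} is therefore at most $A$ in absolute value, and the Chebyshev numerator is at most $1$. The denominator equals $\cosh(2(L-r)\tau)$, where $\tau\ge0$ satisfies $\cosh\tau=\rho_{r+1}^{-1/2}$. As $\cosh\tau\le e^{\tau^2/2}$, we have $\tau^2\ge(r+1)s/m$. Inserting these bounds in~\eqref{eq:mean} proves~\eqref{eq:bias}.

\emph{Size of the weights.} All roots $u_i$ of $f$ lie in $(0,1)$, so $\sum_l|f_l|=\prod_i\frac{1+u_i}{1-u_i}$. The contribution of the Chebyshev roots increases if $\rho_{r+1}$ is replaced by $1$, and it then equals $\Ch_{L-r}(3)\le6^{L-r}$. For $j\le r$ we have $js\le m$, so by~\eqref{eq:rho} the root $\rho_j$ contributes at most $3m/(js)$. Thus
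\begin{equation}
\sum_l|f_l|\le6^LA.
\label{eq:l1}
\end{equation}

\emph{Variance.} Fix $l$. Let $U=T(S_0)-T(S_l)$, and let $U'$ be the same difference in another repetition. Let $\mathcal S$ denote the index sets of both repetitions. Given $\mathcal S$, both differences are centered, so
\[
\E[U^2U'^2\mid\mathcal S]\le16\zeta_m+2\Cov(U,U'\mid\mathcal S)^2+\E[U^2\mid\mathcal S]\,\E[U'^2\mid\mathcal S].
\]
The two factors of the last term are independent, because each depends only on the index sets of its own repetition. It follows that
\begin{equation}
\Cov(U^2,U'^2)\le16\zeta_m+2\,\E\big[\Cov(U,U'\mid\mathcal S)^2\big].
\label{eq:covsq}
\end{equation}

Each $S_l$ is a uniform $m$-subset of $[n]$. Hence $\Cov(U,U'\mid\mathcal S)$ is a sum of four terms $\pm\mathcal C(R)$, two of each sign, where each $R$ is the overlap of two independent uniform $m$-subsets. This hypergeometric variable has
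\[
m-\E R=\frac{m(n-m)}n,\qquad \Var R=\frac{(m-\E R)^2}{n-1}.
\]
Since $\mathcal C$ is nondecreasing and convex, the slope of any chord with an endpoint at $\E R$ lies between $0$ and $V_m/(m-\E R)$. Consequently $\E(\mathcal C(R)-\mathcal C(\E R))^2\le V_m^2/(n-1)$. Subtracting $\mathcal C(\E R)$ from each of the four terms shows that the last expectation in~\eqref{eq:covsq} is at most $16V_m^2/(n-1)$.

Finally, $\E U^4\le16(3V_m^2+\zeta_m)$. Therefore
\[
\Var\widehat D_l=\frac{\Var(U^2)}{4B}+\frac{B-1}{4B}\Cov(U^2,U'^2)
\le4\zeta_m+\frac{8V_m^2}{n-1}+\frac{12V_m^2}B .
\]
Minkowski's inequality and~\eqref{eq:l1} give~\eqref{eq:sd}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Here $V_m=p^m(1-p^m)$. The mean of $\widetilde V$ is a polynomial in $p$ of degree at most $n$, and it is $O(p^m)$ as $p\to0$. It thus equals $p^mh(p)$ for a polynomial $h$ of degree at most $n-m$, and
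\[
\tfrac34(1-p^m)\le h(p)\le\tfrac54(1-p^m)\qquad\text{on }[0,1].
\]
In particular $h(1)=0$ and $h(1-1/m)\ge\frac34(1-e^{-1})>0.47$, so $\max|h'|\ge0.47m$. Markov's inequality states that a polynomial of degree $K$ mapping $[0,1]$ into $[0,M]$ has derivative at most $MK^2$ in absolute value there. Hence $\frac54(n-m)^2\ge0.47m$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We use the following theorem of Heyde and Brown~\cite{hb}. If $Y_1,\ldots,Y_N$ are martingale differences with $\sum_i\E Y_i^2=1$, then the Kolmogorov distance between $\sum_iY_i$ and the standard normal law is at most
\begin{equation}
C\Big(\sum_i\E Y_i^4+\Var\sum_iY_i^2\Big)^{1/5}.
\label{eq:hb}
\end{equation}

Normalize so that $\mu_k=0$ and $V_k=1$, and let $M_t=\E[T([k])\mid z_1,\ldots,z_t]$. Given $t_1,\ldots,t_4\le k$, complete each $[t_i]$ to a set $S_i$ of size $k$, using disjoint collections of indices larger than $k$. Given $z_1,\ldots,z_k$, the variables $T(S_i)$ are independent with means $M_{t_i}$. Products of two or four of the $T(S_i)$ therefore have the same means as the corresponding products of the $M_{t_i}$. This shows that
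\[
\E M_t^2=\mathcal C(t),\qquad |\cum(M_{t_1},\ldots,M_{t_4})|\le\zeta_k .
\]

Divide $[k]$ into $N$ consecutive blocks of length at most $2k/N$. Let $Y_i$ be the increment of $M$ over block $i$, and let $v_i=\E Y_i^2$. Convexity of $\mathcal C$ gives $v_i\le2\nu_k/N$, so $\sum_iv_i^2\le2\nu_k/N$. The increments are uncorrelated, and their joint fourth cumulants are at most $16\zeta_k$ in absolute value. Thus
\[
\E Y_i^4\le3v_i^2+16\zeta_k,\qquad \Cov(Y_i^2,Y_j^2)\le2v_i^2\mathbf 1\{i=j\}+16\zeta_k .
\]
The sum in~\eqref{eq:hb} is then at most $10\nu_k/N+32N^2\zeta_k$.
\end{proof}

\noindent{\bf Preliminaries for Theorem~\ref{thm:erm}:}
Bounds of type $\Om$ and $\Ot$ can be multiplied, summed, and passed through conditional expectations. A vector with at most $n$ entries, each $\Om(\alpha)$, has $\ell_p$ norm $\Om(n^{1/p}\alpha)$ for finite $p$ and $\ell_\infty$ norm $\Ot(\alpha)$. By Burkholder's inequality in Hilbert space, a sum of $K$ martingale differences, each $\Om(\alpha)$, is $\Om(\sqrt K\alpha)$. All training sets below have sizes between $(1-c_0/2)n-3$ and $n$, so Assumption~\ref{as:erm}(c) applies to them.

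Until the end of the proof of Theorem~\ref{thm:erm}, we divide every feature vector by $\sqrt n$. Then $\theta\triangleq\sqrt n\,\widehat\theta_S$ minimizes
\[
F(\vartheta)=\sum_{j\in S}\ell(y_j,x_j^\top\vartheta)+\tfrac12\vartheta^\top\Lambda\vartheta,
\]
and $\nabla^2F(\theta)=H\triangleq H_S$. Let $X$ have rows $x_j^\top$ for $j\in S$, and put
\[
Q=H^{-1},\quad \ell_j^{(i)}=\ell^{(i)}(y_j,x_j^\top\theta),\quad
a=\nabla\varphi(\widehat\theta_S),\quad \Omega=\nabla^2\varphi(\widehat\theta_S),\quad \beta=Qa .
\]
Each feature vector, and each of $X,Q,a,\Omega,\beta$, is $\Om(1)$, while $\theta=\Om(\sqrt n)$.

We write $z=(x,y)$ for a fresh sample, and $\E_z$ and $\Cov_z$ for integration over $z$ alone. Assumption~\ref{as:erm}(b) gives
\begin{align}
b^\top x&=\Om(\alpha n^{-1/2})\quad\text{if $b=\Om(\alpha)$ is independent of $z$},\label{eq:proj}\\
\|\E_z[\psi(z)x]\|&\le Cn^{-1/2}(\E_z\psi(z)^2)^{1/2}\quad\text{for every function $\psi$}.\label{eq:avg}
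\end{align}
The first bound follows by conditioning on $b$, and the second by applying Cauchy--Schwarz in each direction.

For $h\ge0$, let $g(y,t,h)$ be the solution of $g=\ell'(y,t-hg)$. It exists and is unique because $g-\ell'(y,t-hg)$ has derivative at least $1$ in $g$. This fact and implicit differentiation give
\begin{equation}
|g|\le|\ell'(y,0)|+C|t|,\quad
\partial_tg=\frac{\ell''}{1+h\ell''},\quad
\partial_t^2g=\frac{\ell'''}{(1+h\ell'')^3},\quad
\partial_hg=-g\,\partial_tg,
\label{eq:g}
\end{equation}
where $\ell''$ and $\ell'''$ are evaluated at $(y,t-hg)$. Let $g_S(z)\triangleq g(y,x^\top\theta,x^\top Qx)$. By~\eqref{eq:proj}, $g_S(z)=\Om(1)$.

When a sample $z_0$ is added to $S$, a subscript $+$ marks the new value of a quantity and $\delta$ marks its change, as in $\delta\theta=\theta_+-\theta$. We call a quantity \emph{free} if it is a function of samples other than $z_0$. It may depend on $z$ and on all of $S$.

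\begin{lemma}
\label{lem:newton}
Let $g_0=g_S(z_0)$, and let $b=\Om(1)$ be a free vector.
\begin{enumerate}[(i)]
\item $\xi\triangleq\delta\theta+g_0Qx_0=\Om(n^{-1/2})$. Hence $\delta\theta=\Om(1)$ and $b^\top\delta\theta=\Om(n^{-1/2})$.
\item For $j\in S$, both $x^\top Qx_j$ and $\beta^\top x_j$ are $\Om(n^{-1/2})$.
\item $\delta Q\,b=\Ot(n^{-1/2})$, and both $b^\top\delta Q\,x$ and $b^\top\delta\beta$ are $\Ot(n^{-1})$.
\end{enumerate}
For a free vector of any other order, the bounds scale with that order, as is seen by applying them to $b/\|b\|$.
\end{lemma}

\begin{proof}
(i) Let $\widetilde\theta=\theta-g_0Qx_0$ and $G_j=x_j^\top Qx_0$. By~\eqref{eq:proj}, $G_j=\Om(n^{-1/2})$. The definition of $g_0$ gives $\ell'(y_0,x_0^\top\widetilde\theta)=g_0$, and $H(\widetilde\theta-\theta)=-g_0x_0$. Expanding $\nabla F$ around $\theta$, we find
\[
\nabla F_+(\widetilde\theta)=X^\top\eta,\qquad|\eta_j|\le Cg_0^2G_j^2 .
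\]
Thus $\varrho\triangleq4\|Q\|\,\|\nabla F_+(\widetilde\theta)\|=\Om(n^{-1/2})$. On the ball of radius $\varrho$ around $\widetilde\theta$,
\[
\|\nabla^2F-H\|\le\omega\triangleq C\|X\|^2\big(\max_j|g_0G_j|+\|X\|\varrho\big)=\Ot(n^{-1/2}).
\]
Suppose that $\omega\|Q\|\le1/2$. Then $\nabla^2F_+\succeq\nabla^2F\succeq(2\|Q\|)^{-1}I$ on this ball. If $\varrho>0$, the outward radial derivative of $F_+$ on the boundary is at least $\varrho/(4\|Q\|)>0$, so convexity gives $\|\xi\|\le\varrho$. If $\varrho=0$, then $\xi=0$.

The event $\omega\|Q\|>1/2$ has probability smaller than any inverse power of $n$. Since $\xi=\Om(\sqrt n)$ in any case, H\"older's inequality makes the contribution of this event negligible. This proves the bound on $\xi$. The other two bounds follow from it and~\eqref{eq:proj}.

We record a consequence. Taylor's theorem gives $\delta a=n^{-1/2}\Omega\,\delta\theta+\Om(n^{-1})$, so
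\begin{equation}
\delta a=\Om(n^{-1/2}),\qquad b^\top\delta a=\Om(n^{-1}).
\label{eq:da}
\end{equation}

(ii) Write $H_+=H+\mathcal E+\lambda_0x_0x_0^\top$, where $\lambda_0=\ell''(y_0,x_0^\top\theta_+)\in[0,C]$ and $\mathcal E=\sum_{j\in S}e_jx_jx_j^\top$. By (i) with $b=x_j$,
\begin{equation}
e_j=\delta\ell_j^{(2)}=\ell_j^{(3)}x_j^\top\delta\theta+\Om(n^{-1})=\Om(n^{-1/2}).
\label{eq:e}
\end{equation}
Hence $\mathcal EQx_0=\sum_je_jG_jx_j=\Om(n^{-1/2})$. Multiplying the identity
\[
H_+Qx_0=(1+\lambda_0x_0^\top Qx_0)x_0+\mathcal EQx_0
\]
by $b^\top Q_+$ yields
\begin{equation}
|b^\top Q_+x_0|\le|b^\top Qx_0|+\Om(n^{-1/2})=\Om(n^{-1/2}).
\label{eq:deloc}
\end{equation}
Take $b=x$ and $b=a$, and use~\eqref{eq:da} to replace $a$ by $a_+$. This shows that $x^\top Q_+x_0$ and $\beta_+^\top x_0$ are $\Om(n^{-1/2})$. Applying this to the addition of $z_j$ to $S\setminus\{j\}$ proves (ii).

(iii) By~\eqref{eq:e}, $\mathcal E=\Ot(n^{-1/2})$. The resolvent identity
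\[
\delta Q=-Q_+\mathcal EQ-\lambda_0Q_+x_0x_0^\top Q
\]
and~\eqref{eq:proj} give $\delta Q\,b=\Ot(n^{-1/2})$. Now let $v\in\{x,a\}$. The same identity, with~\eqref{eq:deloc} and the bound just proved, gives
\[
b^\top\delta Q\,v=-b^\top Q\mathcal EQv+\Ot(n^{-1})=-\sum_{j\in S}e_j\chi_j+\Ot(n^{-1}),
\]
where $\chi_j=(x_j^\top Qb)(x_j^\top Qv)$. The vector $\chi$ is free, and (ii) gives
\[
\|\chi\|\le\|XQb\|\,\|XQv\|_\infty=\Ot(n^{-1/2}).
\]
Substitute~\eqref{eq:e} for $e_j$. The remainders contribute $\Ot(n^{-1})$ by Cauchy--Schwarz. The linear terms give the inner product of $\delta\theta$ with the free vector $\sum_j\ell_j^{(3)}\chi_jx_j=\Ot(n^{-1/2})$, which is $\Ot(n^{-1})$ by (i). Thus $b^\top\delta Q\,v=\Ot(n^{-1})$. Finally,
\[
b^\top\delta\beta=b^\top\delta Q\,a+(Qb)^\top\delta a+(\delta Q\,b)^\top\delta a=\Ot(n^{-1})
\]
by~\eqref{eq:da}.
\end{proof}

Let $I_S(z)$ be the change in $T$ when $z$ is added to $S$. We approximate $\sqrt n\,I_S(z)$ by
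\begin{equation}
J_S(z)\triangleq-g_S(z)\,u_S(x)+\tfrac12g_S(z)^2\,w_S(x),
\label{eq:J}
\end{equation}
where
\[
u_S(x)\triangleq\sqrt n\,\beta^\top x,\qquad
w_S(x)\triangleq x^\top Q\Omega Qx-\sqrt n\sum_{j\in S}\ell_j^{(3)}(\beta^\top x_j)(x^\top Qx_j)^2 .
\]
By~\eqref{eq:proj} and Lemma~\ref{lem:newton}(ii), each of $u_S(x)$, $w_S(x)$ and $J_S(z)$ is $\Om(1)$.

\begin{lemma}
\label{lem:influence}
We have $\sqrt n\,I_S(z_0)=J_S(z_0)+\Om(n^{-1/2})$.
\end{lemma}

\begin{proof}
Taylor's theorem for $\varphi$ and Lemma~\ref{lem:newton}(i) give
\[
\sqrt n\,I_S(z_0)=\sqrt n\,a^\top\delta\theta+\tfrac12g_0^2\,x_0^\top Q\Omega Qx_0+\Om(n^{-1/2}).
\]
Let $p_j=\beta^\top x_j$, $t_j=x_j^\top\delta\theta$ and $G_j=x_j^\top Qx_0$. All three are $\Om(n^{-1/2})$. Expand the equation $\beta^\top\nabla F_+(\theta_+)=0$ to second order in the $t_j$. Since $H\beta=a$ and $\ell'(y_0,x_0^\top\theta_+)=g_0+\Om(n^{-1/2})$, this gives
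\[
a^\top\delta\theta=-g_0\,\beta^\top x_0-\frac12\sum_{j\in S}\ell_j^{(3)}p_jt_j^2+\Om(n^{-1}).
\]
Here the cubic remainder is at most $C\sum_j|p_j||t_j|^3=\Om(n^{-1})$. As $t_j+g_0G_j=x_j^\top\xi$,
\[
\sum_j|p_j|\,|t_j^2-g_0^2G_j^2|\le\Big(\sum_jp_j^2(t_j-g_0G_j)^2\Big)^{1/2}\|X\xi\|=\Om(n^{-1}).
\]
We may therefore replace $t_j^2$ by $g_0^2G_j^2$, which produces~\eqref{eq:J}.
\end{proof}

\begin{lemma}
\label{lem:overlap}
For any two training sets $S$ and $S'$, with any overlap,
\[
\Var\big(n\Cov_z(I_S(z),I_{S'}(z))\big)\le n^{-1+o(1)}.
\]
\end{lemma}

\begin{proof}
We first find how $J_S(z)$ changes when $z_0$ is added to $S$, dropping the arguments of $g,u,w$. Lemma~\ref{lem:newton} gives $x^\top\delta\theta=\Om(n^{-1/2})$ and $x^\top\delta Q\,x=\Ot(n^{-1})$. Together with~\eqref{eq:g}, it follows that
\begin{equation}
\delta g=(\partial_tg)\,x^\top\delta\theta+\Ot(n^{-1}),\qquad
\delta u=\sqrt n\,x^\top\delta\beta=\Ot(n^{-1/2}).
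\label{eq:dg}
\end{equation}

We claim that $\delta w=\Ot(n^{-1})$. We have $\delta\Omega=n^{-1/2}\nabla^3\varphi(\widehat\theta_S)[\delta\theta]+\Om(n^{-1})$ and $\delta Q\,x=\Ot(n^{-1/2})$. So the first term of $w$ changes by
\[
2(\Omega Qx)^\top\delta Q\,x+n^{-1/2}\nabla^3\varphi(\widehat\theta_S)[\delta\theta,Qx,Qx]+\Ot(n^{-1}),
\]
which is $\Ot(n^{-1})$ by parts (iii) and (i) of Lemma~\ref{lem:newton}.

For the sum in $w$, put $p_j=\beta^\top x_j$ and $q_j=x^\top Qx_j$. The new summand, for $j=0$, is $\Om(n^{-3/2})$ by part (ii). For $j\in S$, parts (i) and (iii) with $b=x_j$ give
\[
\delta p_j=\Ot(n^{-1}),\qquad\delta q_j=\Ot(n^{-1}),\qquad
\delta\ell_j^{(3)}=\ell_j^{(4)}x_j^\top\delta\theta+\Om(n^{-1}).
\]
Linearizing $\ell_j^{(3)}p_jq_j^2$ thus leaves an error $\Ot(n^{-5/2})$ for each $j$. The sum changes by
\[
b_1^\top\delta\theta+b_2^\top\delta\beta+2b_3^\top\delta Q\,x+\Ot(n^{-3/2}),
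\]
where
\[
b_1=\sum_{j\in S}\ell_j^{(4)}p_jq_j^2x_j,\qquad
b_2=\sum_{j\in S}\ell_j^{(3)}q_j^2x_j,\qquad
b_3=\sum_{j\in S}\ell_j^{(3)}p_jq_jx_j .
\]
These vectors are free, with $b_1=\Om(n^{-1})$ and $b_2,b_3=\Om(n^{-1/2})$. By Lemma~\ref{lem:newton}, the change of the sum is $\Ot(n^{-3/2})$. This proves the claim.

Combining the claim with~\eqref{eq:J} and~\eqref{eq:dg},
\begin{equation}
\delta J(z)=(gw-u)(\partial_tg)\,x^\top\delta\theta-\sqrt n\,g\,x^\top\delta\beta+\Ot(n^{-1})=\Ot(n^{-1/2}).
\label{eq:dJ}
\end{equation}
Averaging over $z$ gains another factor $n^{-1/2}$. Indeed, let $\psi(z)=\Om(1)$ be free. By~\eqref{eq:avg}, the free vectors $\E_z[\psi\,(gw-u)(\partial_tg)x]$ and $\E_z[\psi gx]$ are $\Om(n^{-1/2})$. Lemma~\ref{lem:newton} and the expansion in~\eqref{eq:dJ} then give
\begin{equation}
\E_z[\psi(z)\,\delta J(z)]=\Ot(n^{-1}).
\label{eq:weak}
\end{equation}

Now let $\Gamma=\Cov_z(J_S,J_{S'})$. For $i\in S\cup S'$, let $\Gamma_{-i}$ be the same quantity after $i$ is deleted from each set containing it. Put $\delta J=J_S-J_{S\setminus\{i\}}$ and $\delta J'=J_{S'}-J_{S'\setminus\{i\}}$, one of which may be zero. Then
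\[
\Gamma-\Gamma_{-i}=\Cov_z(\delta J,J_{S'\setminus\{i\}})+\Cov_z(J_{S\setminus\{i\}},\delta J')+\Cov_z(\delta J,\delta J').
\]
With $z_i$ in the role of $z_0$, the first two terms are $\Ot(n^{-1})$ by~\eqref{eq:weak}, and so is the third by~\eqref{eq:dJ}. The Efron--Stein inequality~\cite{es} gives
\[
\Var\Gamma\le\sum_{i\in S\cup S'}\E(\Gamma-\Gamma_{-i})^2\le n^{-1+o(1)}.
\]
By Lemma~\ref{lem:influence}, $n\Cov_z(I_S,I_{S'})=\Gamma+\Om(n^{-1/2})$, and the result follows.
\end{proof}

\begin{lemma}
\label{lem:continuity}
Let $S\subset\bar S$ with $|\bar S\setminus S|=K\ge1$, and let $\epsilon=K/n$. Then $\sqrt n\,(I_{\bar S}(z)-I_S(z))=\Om(\epsilon^{1/4})$.
\end{lemma}

\begin{proof}
Bars mark quantities computed from $\bar S$. By Lemma~\ref{lem:influence}, it suffices to bound $J_{\bar S}(z)-J_S(z)$.

Add the $K$ samples one at a time. By Lemma~\ref{lem:newton}(i), each increment of $\theta$ is $\Om(1)$. By the same statement and~\eqref{eq:avg}, its conditional mean given the earlier samples is $\Om(n^{-1/2})$. Burkholder's inequality gives
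\[
\bar\theta-\theta=\Om(\sqrt K+K/\sqrt n)=\Om(\sqrt K).
\]
Hence $\bar a-a$, $\bar\Omega-\Omega$ and $x^\top(\bar\theta-\theta)$ are $\Om(\sqrt\epsilon)$.

Set $\ell_j^{(i)}=0$ for $j\in\bar S\setminus S$, and let $e^{(i)}=(\bar\ell_j^{(i)}-\ell_j^{(i)})_{j\in\bar S}$ for $i=2,3$. These vectors have bounded entries, and
\[
\|e^{(i)}\|^2\le C\big(\|X\|^2\|\bar\theta-\theta\|^2+K\big)=\Om(K).
\]
So $\|e^{(2)}\|_4=\Om(K^{1/4})$. For $v\in\{a,x\}$, all entries of $\bar XQv$ are $\Om(n^{-1/2})$. This follows from Lemma~\ref{lem:newton}(ii) for $j\in S$ and from~\eqref{eq:proj} for the other indices. The resolvent identity and H\"older's inequality give
\[
\|(\bar Q-Q)v\|\le\|\bar Q\|\,\|\bar X\|\,\|e^{(2)}\|_4\,\|\bar XQv\|_4=\Om(\epsilon^{1/4}).
\]
Thus $\beta$ and $Qx$ change by $\Om(\epsilon^{1/4})$. The same then holds for $x^\top Q\Omega Qx$, for $g$ by~\eqref{eq:g}, and for $u$ by~\eqref{eq:proj}.

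It remains to treat $\sqrt n\sum_{j\in\bar S}\ell_j^{(3)}p_jq_j^2$, where $p=\bar X\beta$ and $q=\bar XQx$. The entries of $p,q$ and of their new values $\bar p,\bar q$ are $\Om(n^{-1/2})$. Change one factor at a time and apply Cauchy--Schwarz. The factor $\ell^{(3)}$ contributes $\sqrt n\,\|e^{(3)}\|\,\Om(n^{-1})=\Om(\sqrt\epsilon)$. Each other factor contributes
\[
\sqrt n\,(\|\bar p-p\|+\|\bar q-q\|)\,\Om(n^{-1/2})=\Om(\epsilon^{1/4}).
\]
So $g$, $u$ and $w$ all change by $\Om(\epsilon^{1/4})$, and so does $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Let $\mathcal F_j$ be generated by $z_1,\ldots,z_j$. The martingale differences of $T(S)$ vanish for $j\notin S$, and for $j\in S$ they are
\begin{equation}
d_j(S)=\E\big[I_{S\setminus\{j\}}(z_j)-\E_zI_{S\setminus\{j\}}(z)\,\big|\,\mathcal F_j\big]=\Om(n^{-1/2}),
\label{eq:dj}
\end{equation}
by Lemma~\ref{lem:influence}. The first claim follows from $\nu_k\ge1$ and $\nu_kV_k=k\,\E d_k([k])^2$.

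For the third claim, let $k<n$ and $\epsilon=(n-k)/n$. By~\eqref{eq:dj} and Lemma~\ref{lem:continuity}, $d_j([n])-d_j([k])=\Om(\epsilon^{1/4}n^{-1/2})$ for $j\le k$. Hence
\[
|V_n-V_k|\le\sum_{j\le k}\big|\E d_j([n])^2-\E d_j([k])^2\big|+\sum_{k<j\le n}\E d_j([n])^2\le C\epsilon^{1/4}.
\]

For the second claim, take four sets $S_i$ of size $k$, relabeled to lie in $[4n]$, and signs $\varsigma_i\in\{\pm1\}$. Let
\[
W=\sum_{i=1}^4\varsigma_i(T(S_i)-\mu_k),\qquad d_j=\sum_{i=1}^4\varsigma_id_j(S_i),\qquad M_j=d_1+\cdots+d_j .
\]
Burkholder's inequality gives $M_j=\Om(1)$.

Suppose that $j\in S_i\cap S_{i'}$, where $i=i'$ is allowed. Let $S=S_i\setminus\{j\}$. Obtain $S'$ from $S_{i'}\setminus\{j\}$ by replacing the indices above $j$ with distinct indices outside $[4n]$. This leaves the conditional expectation in~\eqref{eq:dj} unchanged, and it makes the two fits conditionally independent given $\mathcal F_j$. Therefore
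\[
\E[d_j(S_i)d_j(S_{i'})\mid\mathcal F_{j-1}]=\E[\Cov_z(I_S,I_{S'})\mid\mathcal F_{j-1}].
\]
By Lemma~\ref{lem:overlap}, the variable $v_j\triangleq\E[d_j^2\mid\mathcal F_{j-1}]$ has standard deviation at most $n^{-3/2+o(1)}$. Telescoping $\E M_j^4$ and $3(\E M_j^2)^2$ gives
\[
\cum(W,W,W,W)=\sum_{j\le4n}\Big(6\Cov(M_{j-1}^2,v_j)+4\E[M_{j-1}d_j^3]+\E d_j^4-3(\E d_j^2)^2\Big).
\]
Each summand is at most $n^{-3/2+o(1)}$ in absolute value. Finally, multilinearity gives
\[
\cum\big(T(S_1),\ldots,T(S_4)\big)=\frac1{2^4\,4!}\sum_{\varsigma\in\{\pm1\}^4}\varsigma_1\varsigma_2\varsigma_3\varsigma_4\,\cum(W,W,W,W),
\]
so $\zeta_k\le n^{-1/2+o(1)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:erm}]
In all three parts, $m\ge(1-c_0/2)n$ for large $n$. By Theorem~\ref{thm:erm}, the right side of~\eqref{eq:sd} is then at most $C6^LAn^{-1/5}$. For $r=0$, Theorems~\ref{thm:esr} and~\ref{thm:erm} give
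\[
\big(\E(\widehat V-V_n)^2\big)^{1/2}\le C\Big(e^{-2L\sqrt{s/n}}+(Ls/n)^{1/4}+6^Ln^{-1/5}\Big).
\]
This tends to zero in (i). If $\liminf V_n>0$, Theorem~\ref{thm:erm} implies Assumption~\ref{as:general}, and Corollary~\ref{cor:general} gives the coverage. In (ii), the three terms are at most $e^{-cL^{1/10}}$, $L^{-1/5}$ and $6n^{-0.02}$.

For (iii), choose $\gamma\in(0,1/2]$ so small that $\gamma\log(e/(\gamma\epsilon))\le\frac12\sqrt{\gamma\epsilon}$. For large $n$ we have $\epsilon\le Ls/m\le1$. The function $t\log(em/(ts))$ increases on $(0,m/s]$, so $r!\ge(r/e)^r$ gives
\[
A\le\exp\big(\gamma L\log(e/(\gamma\epsilon))\big)\le e^{L\sqrt{\gamma\epsilon}/2}.
\]
Also $2(L-r)\sqrt{(r+1)s/m}\ge L\sqrt{\gamma\epsilon}$. The bias is thus at most $Ce^{-L\sqrt{\gamma\epsilon}/2}$, and the standard deviation is at most $C10^Ln^{-1/5}\le Cn^{-0.08}$. Both are $O(n^{-c})$ with $c$ depending only on $\epsilon$.

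If $\liminf V_m>0$, Chebyshev's inequality gives $|\widehat V/V_m-1|\le n^{-c/2}$ outside an event of probability $O(n^{-c})$. Theorem~\ref{thm:clt} with $N=\lceil n^{1/7}\rceil$ bounds the error of the normal approximation by $O(n^{-1/35})$. The coverage claim follows after decreasing $c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unpen}]
We return to the original scaling. Let $X$ be the $n\times d$ feature matrix, and let $X_R$ consist of its rows in $R$.

(i) Part (a) is immediate. For (c), put $c_0=(1-\kappa)/3$ and $N=\lceil(1-2c_0)n\rceil$, so that $N\ge d+c_0n$. Define
\[
\lambda_*\triangleq\min_{R\subseteq[n],\,|R|=N}\lambda_{\min}(X_R^\top X_R/n).
\]
For fixed $R$ and a fixed unit vector $v$, the density of $X_Rv$ is at most $C^N$. The volume of a Euclidean ball then gives $\mathbb P(\|X_Rv\|\le2t\sqrt n)\le(Ct)^N$.

Let $t\le1$. The unit sphere has a $t^{1+c_0/2}$-net of size at most $(3t^{-1-c_0/2})^d$. If $\lambda_*\le t^2$ and $\|X\|\le t^{-c_0/2}\sqrt n$, then $\|X_Rv\|\le2t\sqrt n$ for some $R$ and some point $v$ of the net. A union bound gives
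\[
\mathbb P(\lambda_*\le t^2)\le\min\{1,(Ct^{c_0/2})^n\}+\mathbb P\big(\|X\|>t^{-c_0/2}\sqrt n\big).
\]
For every fixed $q$ and large $n$, both terms are at most $C_qt^q$. Hence $1/\lambda_*=\Om(1)$.

Let $S\subseteq[n]$ with $|S|\ge(1-c_0)n$. Since $\lambda_*>0$ almost surely, the objective is coercive and has a minimizer. For the squared loss, $H_S\succeq\lambda_*I$ and $\lambda_*\|\widehat\theta_S\|^2\le\frac1n\sum_jy_j^2$, which proves (c).

For the second loss, let $M=\frac1n\sum_{j\le n}(1+|y_j|)=\Om(1)$. Comparison with $\theta=0$ shows that the absolute residuals sum to at most $nM$. So at most $c_0n$ of them exceed $M/c_0$, and they are at most $M/c_0$ on some $R\subseteq S$ of size $N$. It follows that
\[
H_S\succeq(1+M^2/c_0^2)^{-3/2}\lambda_*I,\qquad
\lambda_*\|\widehat\theta_S\|^2\le\frac1n\sum_{j\in R}(|y_j|+M/c_0)^2,
\]
which again proves (c).

(ii) Shifting $\theta^*$ shifts every $\widehat\theta_S$ by the same vector and leaves $\widehat V$ unchanged. We may thus take $\theta^*=0$, and (i) applies. Reversing the signs of all noise variables preserves the law of the data and negates $\widehat\theta_{[n]}$, so $\mu_n=0$. By Corollary~\ref{cor:erm}(i), it remains to bound $V_n$ from below.

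A density $p$ with Fisher information at most $C$ satisfies $\int(\sqrt{p(e-t)}-\sqrt{p(e)})^2de\le Ct^2/4$. By subadditivity, the squared Hellinger distance between the laws of the $n$ samples under $\theta^*=0$ and under $\theta^*=\tau v/\sqrt n$ is at most $C\tau^2\E(v^\top x)^2/4$. For a small constant $\tau>0$, these laws are therefore within $1/2$ in total variation. By equivariance, so are the laws of $T([n])$ and $T([n])+\tau$.

Let $\pi_0=\mathbb P(|T([n])|\ge\tau/2)$. The interval $(-\tau/2,\tau/2)$ has probability $1-\pi_0$ under the first law and at most $\pi_0$ under the second. Hence $\pi_0\ge1/4$, and $V_n\ge\tau^2/16$.
\end{proof}

\end{document}
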